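# THE WASSERSTEIN-ROBUST POLICY GRADIENT THEOREM VIA CONCAVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the envelope formula for the one-sided policy derivatives of a finite-horizon Markov decision process with Wasserstein ambiguity. To first order, moving the policy has the same effect as keeping it fixed and adding a small reward. The robust value is concave in the reward, so the resulting difference quotients are monotone, and the formula follows by passing to a monotone limit. The argument recovers the policy gradient theorem of Anonymous (2026) in full, including its dual bounds. It also shows that the theorem holds without its lower hemicontinuity hypothesis. When that hypothesis is imposed, uniform convergence of the quotients follows from Dini's theorem.

## 1 INTRODUCTION

Policy gradient methods for robust control need the derivative of a worst-case value with respect to the policy parameters. The worst-case transition law may be non-unique and may jump when the policy moves, so in general only one-sided derivatives exist. On a continuous state space there is a further obstacle. An envelope theorem takes a uniform expansion of the continuation value and returns only a pointwise expansion of the current value, so it cannot simply be iterated. Firpo et al. (2021) exhibit this loss of uniformity in static optimization.

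Our proof combines two known ideas. The first, from reinforcement learning, is to describe a policy change to first order by a modified reward collected under the old policy (Kakade and Langford, 2002). Tamar et al. (2015) represent the gradient of a Markov coherent risk measure as such a value. Li et al. (2022) obtain subgradients and a performance difference inequality for finite robust models.

The second idea comes from convex analysis. Monotone difference quotients and compactness are the classical route to the directional derivative of a maximum of convex functions (Danskin, 1967; Valadier, 1969). For a related sensitivity problem, the derivative of an optimal value with respect to the transition function, see Kern et al. (2020).

The result we reprove is Theorem 3.5 of Anonymous (2026), with its companions Proposition 3.4 and Corollary 3.7. That proof restores uniformity at every time step, which is why it assumes that the set of worst-case laws is lower hemicontinuous in the state and action. Hafsi et al. (2026) also give primal and dual envelope formulas, under stability conditions when the spaces are not finite.

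Table 1: The two proofs compared.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Existence of derivatives | subsequences of perturbed worst-case laws | concavity |
| Passage to the previous time | uniform expansion, using lower hemicontinuity | monotone limit, no extra hypothesis |
| Continuity of derivatives | Berge's theorem | definition of lower hemicontinuity |
| Uniform convergence | second subsequence argument, in state, action and law | Dini's theorem |

**Our contributions.**

- **A simpler proof.** One telescoping identity reduces the problem to a concave one. Worst-case laws of the perturbed policy never enter the differentiation argument (Appendix B.2).
- **A weaker hypothesis.** The envelope formula, the dual bounds and the derivative recursion hold on compact spaces with no condition on the worst-case laws (Theorem 3.4 and Corollary 3.5). Anonymous (2026) lists that condition among its limitations.

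We use no result of Anonymous (2026) or Hafsi et al. (2026). The outside inputs are Wasserstein strong duality and the textbook facts in Appendix A.

## 2 Problem formulation

Let $\mathcal X\subset\mathbb R^d$, $A\subset\mathbb R^m$ and $\Theta\subset\mathbb R^{d_\theta}$ be compact. Write $z=(x,a)\in\mathcal Z:=\mathcal X\times A$ and $\mathcal T:=\{0,\dots,T-1\}$. Probability measures carry the weak topology, and $\mathbb P[\varphi]:=\int\varphi\,\mathrm d\mathbb P$.

Fix $q\ge1$ and $\varepsilon>0$, and put $c(x',y):=\|x'-y\|^q$. Given reference kernels $\mathbb P^0_t$, the ambiguity sets are the $q$-Wasserstein balls

$$\mathcal B_t(z):=\{\mathbb P\in\mathcal P(\mathcal X):W_q(\mathbb P,\mathbb P^0_t(z))\le\varepsilon\}.$$

The policies $\pi^\theta_t(x,\mathrm da)$ have densities $\pi^\theta_t(x,a)$ with respect to a fixed measure. We keep the standing assumptions of Anonymous (2026).

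**Assumption 2.1.** (Rewards, reference kernels and policies). For each $t\in\mathcal T$:

(1) The rewards $f_t:\mathcal Z\times\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathbb R$ are continuous.

(2) The maps $z\mapsto\mathbb P^0_t(z)$ and $(\theta,x)\mapsto\pi^\theta_t(x,\mathrm da)$ are continuous.

(3) For $\varphi\in\mathcal C(\mathcal Z)$, the average $K^\theta_t\varphi(x):=\int\varphi(x,a)\,\pi^\theta_t(x,\mathrm da)$ is continuously differentiable in $\theta$ near $\Theta$. Its gradient is jointly continuous in $(\theta,x)$ and equals

$$\int\varphi(x,a)\,\nabla_\theta\log\pi^\theta_t(x,a)\,\pi^\theta_t(x,\mathrm da).$$

Moreover, $\|\nabla_\theta\log\pi^\theta_t(x,a)\|\le C_\pi$ on $\Theta\times\mathcal Z$.

The robust value is

$$V^\theta_t(x):=\inf\ \mathbb E\Big[\sum_{l=t}^{T-1}f_l(X_l,a_l,X_{l+1})+g(X_T)\Big].\tag{1}$$

Here $X_t=x$, $a_l\sim\pi^\theta_l(X_l,\cdot)$ and $X_{l+1}\sim\mathbb P_l(X_l,a_l)$. The infimum runs over Borel kernels with $\mathbb P_l(z)\in\mathcal B_l(z)$ for all $l$ and $z$.

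## 3 Robust policy gradient

### 3.1 Wasserstein ambiguity sets

For $H\in\mathcal C(\mathcal X)$ and $\lambda\ge0$, let $H^\lambda(x'):=\min_{y\in\mathcal X}\{H(y)+\lambda c(x',y)\}$. We quote the following case of Theorem 1 of Blanchet and Murthy (2019).

**Proposition 3.1.** (Strong duality). *For $H\in\mathcal C(\mathcal X)$ and $\mu\in\mathcal P(\mathcal X)$,*

$$\min_{W_q(\mathbb P,\mu)\le\varepsilon}\mathbb P[H]=\sup_{\lambda\ge0}\big\{\mu[H^\lambda]-\lambda\varepsilon^q\big\}.\tag{2}$$

For $v\in\mathcal C(\mathcal X)$, define

$$S_tv(z):=\min_{\mathbb P\in\mathcal B_t(z)}\mathbb P[f_t(z,\cdot)+v].$$

The next statement is standard (Iyengar, 2005; Neufeld et al., 2023). For completeness, it is proved in Appendix B.1.

**Proposition 3.2.** (Robust dynamic programming). *Under Assumption 2.1, $S_t$ and $K^\theta_t$ send continuous functions to continuous functions, and*

$$V^\theta_T=g,\qquad V^\theta_t=K^\theta_tG^\theta_t,\qquad\text{where }G^\theta_t:=S_tV^\theta_{t+1}.\tag{3}$$

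### 3.2 Policy gradient representation

Fix $\theta\in\Theta$. A direction $r$ is feasible if $\theta+hr\in\Theta$ for all small $h>0$. We write $D^\pm_\theta V^\theta_t(x)[r]$ for the limit of $(V^{\theta+hr}_t(x)-V^\theta_t(x))/h$ as $h\to0^\pm$, and likewise for $G^\theta_t$. As in Anonymous (2026, Definition A.5), right derivatives are considered when $r$ is feasible, and left derivatives when $-r$ is feasible too.

Given $(t,z)$, put $H:=f_t(z,\cdot)+V^\theta_{t+1}$ and $\mu:=\mathbb P^0_t(z)$. The minimizers in (2) are the worst-case laws, and their set is denoted by $\mathcal P^\star_t(z)$. The maximizers in (2) are the dual optimizers. We also set

$$Y^\star_{t,\lambda}(z;x'):=\operatorname*{argmin}_{y\in\mathcal X}\{H(y)+\lambda c(x',y)\}.$$

**Proposition 3.3.** *Let Assumption 2.1 hold.*

*(i) The derivatives $D^\pm_\theta V^\theta_t(\cdot)[r]$ and $D^\pm_\theta G^\theta_t(\cdot)[r]$ exist everywhere, and the difference quotients are uniformly bounded for small $|h|$. The right derivatives are lower semicontinuous, and the left derivatives are upper semicontinuous.*

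*(ii) If $z\rightrightarrows\mathcal P^\star_t(z)$ is lower hemicontinuous for every $t\in\mathcal T$, then these derivatives are continuous and the difference quotients converge uniformly.*

**Theorem 3.4.** (Policy gradient). *Under Assumption 2.1 alone, for all $(t,z)\in\mathcal T\times\mathcal Z$,*

$$\begin{aligned}
D^+_\theta G^\theta_t(z)[r]&=\min_{\mathbb P\in\mathcal P^\star_t(z)}\int D^+_\theta V^\theta_{t+1}(y)[r]\,\mathbb P(\mathrm dy),\\
D^-_\theta G^\theta_t(z)[r]&=\max_{\mathbb P\in\mathcal P^\star_t(z)}\int D^-_\theta V^\theta_{t+1}(y)[r]\,\mathbb P(\mathrm dy).
\end{aligned}\tag{4}$$

*For every dual optimizer $\lambda$,*

$$\begin{aligned}
D^+_\theta G^\theta_t(z)[r]&\ge\mathbb E_{X\sim\mathbb P^0_t(z)}\Big[\inf_{y\in Y^\star_{t,\lambda}(z;X)}D^+_\theta V^\theta_{t+1}(y)[r]\Big],\\
D^-_\theta G^\theta_t(z)[r]&\le\mathbb E_{X\sim\mathbb P^0_t(z)}\Big[\sup_{y\in Y^\star_{t,\lambda}(z;X)}D^-_\theta V^\theta_{t+1}(y)[r]\Big].
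\end{aligned}\tag{5}$$

*Both inequalities can be strict (Section 4).*

**Corollary 3.5.** (Recursion for the sensitivity). *Under Assumption 2.1, $D^\pm_\theta V^\theta_T(x)[r]=0$ and, for $t\in\mathcal T$,*

$$D^\pm_\theta V^\theta_t(x)[r]=b_t(x)+\int D^\pm_\theta G^\theta_t(x,a)[r]\,\pi^\theta_t(x,\mathrm da),\tag{6}$$

*where*

$$b_t(x):=\int G^\theta_t(x,a)\,\langle\nabla_\theta\log\pi^\theta_t(x,a),r\rangle\,\pi^\theta_t(x,\mathrm da).$$

The three statements are proved together in Appendix B.2. The proof compares the policy $\pi^{\theta+hr}$ with the unchanged policy $\pi^\theta$ receiving the extra reward $hb_t(X_t)$ at each time $t$.

## 4 AN EXAMPLE

Take $T=2$, $\mathcal X=[-1,1]$, $A=\{-1,1\}$, $q=1$, $\varepsilon\in(0,1)$ and $\mathbb P^0_t\equiv\delta_0$. Let $\pi^\theta_t(x,a)=(1+\theta a)/2$ for $|\theta|\le1/2$, and let $g=0$ and $f_1(x,a,y)=ax$. Then $V^\theta_1(y)=\theta y$, and the means of the laws in the ball fill $[-\varepsilon,\varepsilon]$. We differentiate at $\theta=0$ along $r=1$, for two choices of $f_0$.

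**The dual bounds can be strict.** Let $f_0(x,a,y)=y$. The worst-case sets do not depend on $z$, so they are lower hemicontinuous. Since $G^\theta_0=-\varepsilon(1+\theta)$, both derivatives equal $-\varepsilon$. The dual objective $\min(0,\lambda-1)-\lambda\varepsilon$ has the unique maximizer $\lambda=1$, and $Y^\star_{0,1}(z;0)=[-1,0]$. Thus (5) reads $-\varepsilon>-1$ and $-\varepsilon<0$.

**Lower hemicontinuity can fail.** Let $f_0(x,a,y)=xy$. Now $G^\theta_0(x,a)=-\varepsilon|x+\theta|$. Its right derivative is $\varepsilon$ for $x<0$ and $-\varepsilon$ for $x\ge0$. This function is discontinuous, so the quotients do not converge uniformly. The hypothesis of Proposition 3.3(ii) therefore fails here, and it cannot simply be deleted from that statement. Theorem 3.4 and Corollary 3.5 still apply.

## 5 Conclusion

The robust policy gradient formula is a consequence of the concavity of the robust value in the reward. Regularity of the worst-case laws is needed only for continuity of the derivatives and uniform convergence. Our results concern exact derivatives on compact spaces. They do not address the convergence of sampled actor–critic schemes.

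## A Background

Let $E$ and $F$ be compact metric spaces. A correspondence $\Psi:E\rightrightarrows F$ is lower hemicontinuous if $\{e:\Psi(e)\cap O\ne\emptyset\}$ is open for every open $O\subset F$. We use four standard facts.

**(A1)** The space $\mathcal P(\mathcal X)$ is compact and metrized by $W_q$, and optimal couplings exist. In particular, each $\mathcal B_t(z)$ is compact.

**(A2)** If $\psi\in\mathcal C(E\times F)$, then $e\mapsto\psi(e,\cdot)$ is continuous in the uniform norm. Hence $\min_F\psi(e,\cdot)$ and $\max_F\psi(e,\cdot)$ are continuous in $e$. So is $\kappa_e[\psi(e,\cdot)]$, for any continuous map $e\mapsto\kappa_e\in\mathcal P(F)$.

**(A3)** (Dini). If continuous functions on $E$ increase pointwise to a continuous function, the convergence is uniform.

**(A4)** A correspondence $\Psi:E\rightrightarrows F$ with nonempty values and closed graph has a Borel selector. Indeed, for open $O$ the set $\{e:\Psi(e)\cap O\ne\emptyset\}$ is a countable union of compact sets, so the selection theorem of Kuratowski and Ryll-Nardzewski (1965) applies.

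## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Proposition 3.2

*Proof.* The operator $K^\theta_t$ preserves continuity by (A2). For $v\in\mathcal C(\mathcal X)$, duality gives $S_tv(z)=\sup_{\lambda\ge0}F(z,\lambda)$, where

$$F(z,\lambda):=\mathbb P^0_t(z)\big[(f_t(z,\cdot)+v)^\lambda\big]-\lambda\varepsilon^q$$

is continuous by (A2). With $R:=\|f_t\|_\infty+\|v\|_\infty$, we have $F(z,0)\ge-R$. Taking $y=x'$ gives $F(z,\lambda)\le R-\lambda\varepsilon^q$. The supremum is thus a maximum over $[0,2R/\varepsilon^q]$, and $S_tv$ is continuous by (A2).

The recursion (3) therefore defines continuous functions. By backward conditioning, the expected reward in (1) is at least the solution of this recursion. Equality holds if, for all $l$ and $z$, the law $\mathbb P_l(z)$ attains the minimum in the recursion. These minimizers form a correspondence with nonempty values and closed graph, because the constraint, the objective and the minimum value are all continuous. By (A4) they admit a Borel selector. $\square$

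### B.2 Proof of Proposition 3.3, Theorem 3.4 and Corollary 3.5

*Proof.* Since $D^-_\theta[r]=-D^+_\theta[-r]$, it suffices to treat right derivatives.

**Step 1: freeze the policy.** Each $b_t$ is continuous by Assumption 2.1(3). For $h\ge0$, define continuous functions by

$$v^h_T:=g,\qquad w^h_t:=S_tv^h_{t+1},\qquad v^h_t:=K^\theta_tw^h_t+hb_t.\tag{7}$$

By (3), $v^0_t=V^\theta_t$ and $w^0_t=G^\theta_t$. An average, or a minimum of averages, is order preserving, concave and $1$-Lipschitz for $\|\cdot\|_\infty$. This applies to $K^\theta_t$ and $S_t$. By backward induction, $v^h_t(x)$ and $w^h_t(z)$ are therefore *concave and $M$-Lipschitz in $h$*, where $M:=\sum_s\|b_s\|_\infty$.

We claim that

$$\|V^{\theta+hr}_t-v^h_t\|_\infty=o(h),\qquad\|G^{\theta+hr}_t-w^h_t\|_\infty=o(h).\tag{8}$$

The first estimate is trivial at time $T$. At time $t+1$ it implies the second at time $t$, because $S_t$ is $1$-Lipschitz. Next, with $K:=K^\theta_t$ and $K^h:=K^{\theta+hr}_t$,

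$$V^{\theta+hr}_t-v^h_t=K^h\big(G^{\theta+hr}_t-w^h_t\big)+(K^h-K)\big(w^h_t-G^\theta_t\big)+\big[(K^h-K)G^\theta_t-hb_t\big].$$

The first term is uniformly $o(h)$ by the second estimate. For the other two, integrate the gradient in Assumption 2.1(3) from $\theta$ to $\theta+hr$. The score bound gives $\|(K^h-K)\varphi\|_\infty\le C_\pi\|r\|\,h\,\|\varphi\|_\infty$, so the second term has norm at most $C_\pi\|r\|Mh^2$. Uniform continuity of the gradient on $\Theta\times\mathcal X$ makes the third term uniformly $o(h)$. This proves (8) by backward induction.

**Step 2: take the monotone limit.** The quotients

$$\dot v^h_t:=(v^h_t-v^0_t)/h,\qquad\dot w^h_t:=(w^h_t-w^0_t)/h$$

are continuous and bounded by $M$. By concavity they increase as $h\downarrow0$, so they have lower semicontinuous limits $\dot v_t$ and $\dot w_t$. By (8), these limits are $D^+_\theta V^\theta_t(\cdot)[r]$ and $D^+_\theta G^\theta_t(\cdot)[r]$, and Proposition 3.3(i) follows. Monotone convergence in $\dot v^h_t=b_t+K^\theta_t\dot w^h_t$ gives (6).

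Fix $(t,z)$. The gap $\Delta(\mathbb P):=\mathbb P[H]-G^\theta_t(z)$ is nonnegative on $\mathcal B_t(z)$ and vanishes there exactly on $\mathcal P^\star_t(z)$. By (7),

$$\dot w^h_t(z)=\min_{\mathbb P\in\mathcal B_t(z)}\Phi_h(\mathbb P),\qquad\Phi_h(\mathbb P):=\frac{\Delta(\mathbb P)}h+\mathbb P[\dot v^h_{t+1}].$$

As $h\downarrow0$, the continuous functions $\Phi_h$ increase to a function $\Phi$ that equals $\mathbb P[\dot v_{t+1}]$ on $\mathcal P^\star_t(z)$ and $+\infty$ elsewhere. Hence $\Phi\ge\dot w_t(z)$ on $\mathcal B_t(z)$. Conversely, the sets $\{\mathbb P\in\mathcal B_t(z):\Phi_h(\mathbb P)\le\dot w_t(z)\}$ are compact and nested. They are nonempty because $\dot w^h_t(z)\le\dot w_t(z)$. They thus share a point, at which $\Phi\le\dot w_t(z)$. So $\dot w_t(z)=\min\Phi$, which is (4).

**Step 3: the dual bound.** This is the usual complementary slackness argument. Let $\mathbb P$ attain the minimum in (4), let $\gamma$ be an optimal coupling of $\mu$ and $\mathbb P$, and let $\lambda$ be a dual optimizer. By (2),

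$$\int\big(H(y)+\lambda c(x',y)-H^\lambda(x')\big)\,\gamma(\mathrm dx',\mathrm dy)\le G^\theta_t(z)+\lambda\varepsilon^q-\mu[H^\lambda]=0.$$

The integrand is continuous and nonnegative. So $\gamma$ is carried by its compact zero set $\Gamma=\{(x',y):y\in Y^\star_{t,\lambda}(z;x')\}$.

Put $\ell(x'):=\min\{\dot v_{t+1}(y):(x',y)\in\Gamma\}$, where the minimum is attained by lower semicontinuity. The function $\ell$ is bounded. It is Borel because $\{\ell\le\alpha\}$ is a projection of the compact set $\{(x',y)\in\Gamma:\dot v_{t+1}(y)\le\alpha\}$. Therefore

$$\dot w_t(z)=\int\dot v_{t+1}(y)\,\gamma(\mathrm dx',\mathrm dy)\ge\mu[\ell],$$

which is (5). Theorem 3.4 and Corollary 3.5 are now proved.

**Step 4: uniformity under lower hemicontinuity.** Suppose that $\dot v_{t+1}$ is continuous, as $\dot v_T=0$ is. Then $O_\alpha:=\{\mathbb P:\mathbb P[\dot v_{t+1}]<\alpha\}$ is open for every $\alpha\in\mathbb R$. By (4),

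$$\{z:\dot w_t(z)<\alpha\}=\{z:\mathcal P^\star_t(z)\cap O_\alpha\ne\emptyset\},$$

and this set is open by the definition of lower hemicontinuity. Thus $\dot w_t$ is upper semicontinuous, and hence continuous by Step 2. By (6), $\dot v_t$ is continuous as well, which closes the backward induction.

Dini's theorem now makes the convergence of $\dot v^h_t$ and $\dot w^h_t$ uniform. By (8), the difference quotients of $V^\theta_t$ and $G^\theta_t$ converge uniformly too. This proves Proposition 3.3(ii). $\square$
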